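# Treatment Effect Risk at a Given Correlation: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment risk, measured by the conditional value at risk (CVaR) of individual treatment effects, has two sources. Effects vary with observed covariates, and they vary among units with the same covariates. The second source depends on the unobservable correlation between the potential outcomes. For jointly Gaussian variables, a square-root formula combines the two. We ask which risks are possible when only the identified marginals and the correlation are given.

We prove a rearrangement inequality for three random variables that bounds the risk from above for arbitrary marginals. It is at least as tight as both existing bounds. When the treatment arms share a symmetric log-concave noise distribution given the covariates, we determine the exact identified set at every correlation and every tail level. Its upper endpoint is attained by wrapping the outcomes around a circle and rotating them, and its lower endpoint by a partial reflection. For Gaussian marginals, the square-root formula can overstate the excess risk by an unbounded factor. The variance bound of Kallus is never attained, but its error can be exponentially small.

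## 1 Introduction and Motivation

A treatment that helps on average can still harm many of its recipients. Kallus [2023] measures this danger by the CVaR of the individual treatment effect (ITE), which is the mean effect in the worst-affected group of a given size. He bounds it from below by the CVaR of the conditional average treatment effect (CATE). Nussli and Roth give a second lower bound, which uses the variability that covariates leave unexplained.

In a linear model with jointly Gaussian variables, Nussli and Roth combine both sources. With $\delta$ the ITE, $\tau(X)$ the CATE and $\alpha$ the size of the group,

$$\mathrm{CVaR}_\alpha(\delta)=\mathbb E\delta+\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}\sqrt{\mathrm{Var}\,\tau(X)+\sigma_0^2+\sigma_1^2-2\rho\sigma_0\sigma_1}.\tag{1}$$

Here $\sigma_0,\sigma_1$ are the residual standard deviations and $\rho$ is the conditional correlation of the potential outcomes. Setting $\rho=1$ gives their combined lower bound, whose generalization they propose as a research direction. They also advise choosing the dependence from domain knowledge.

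The extreme dependence structures are understood. Conditional co-monotonicity minimizes the risk and conditional counter-monotonicity maximizes it [Cambanis et al., 1976; Fan and Park, 2010]. At an intermediate correlation, however, (1) relies on a Gaussian copula, which no experiment can check. Marginals and correlation do not determine tail risk [Embrechts et al., 2002].

Several partial answers exist. Kallus [2023] gives an upper bound that uses two conditional moments but not the marginals. For the value at risk, Kaas et al. [2009] use measures of association, and Bernard et al. [2017] take the smaller of a variance bound and a marginal bound. Ji et al. [2023] treat constrained coupling problems numerically. To our knowledge, the exact range of the CVaR was not known even for two standard normal outcomes without covariates.

In this work, we find that range for all symmetric log-concave noise distributions shared by the two arms. The CATE is arbitrary, and the noise distribution may depend on the covariates. The main difficulty is that a correlation constraint produces a transport cost with two wells, for which the classical monotone couplings are generally not optimal. We handle it by rounding both outcomes to a randomly shifted lattice.

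Sections 1.1 and 1.2 set up the problem. Section 2 contains the inequality and the identified set. Section 3 applies them to Gaussian and uniform outcomes, and Section 4 states what remains open.

### 1.1 Setting

We observe covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ and the outcome $Y_A$. The potential outcomes $Y_0,Y_1$ have finite second moments. Large outcomes are bad, and

$$\delta:=Y_1-Y_0,\qquad \tau(x):=\mathbb E[\delta\mid X=x].$$

We assume unconfoundedness and overlap. The data then identify the law of $X$ and the conditional cdfs $F_{0,x},F_{1,x}$, whose standard deviations are $\sigma_0(x),\sigma_1(x)>0$. The analyst posits a correlation $\rho(x)$ that is feasible for these marginals. Equivalently, she posits

$$v(x):=\mathrm{Var}(\delta\mid X=x)=\sigma_0^2(x)+\sigma_1^2(x)-2\rho(x)\sigma_0(x)\sigma_1(x).$$

**Notation.** We write $u_+=\max(u,0)$ and $Q_a$ for the quantile function of $F_a$. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\hat f$ is the characteristic function of a density $f$. The variable $U$ is uniform on $(0,1)$.

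### 1.2 Problem Definition

Fix the tail mass $\alpha\in(0,1)$. We use the two standard representations [Rockafellar and Uryasev, 2002]

$$\mathrm{CVaR}_\alpha(Z)=\min_{b\in\mathbb R}\Big\{b+\frac{\mathbb E(Z-b)_+}{\alpha}\Big\}=\max_{B}\frac{\mathbb E[ZB]}{\alpha}.\tag{2}$$

The maximum runs over all couplings of $Z$ with a Bernoulli$(\alpha)$ variable $B$, which marks the worst-affected group.

Let $\mathcal P_\rho$ contain all laws of $(X,Y_0,Y_1)$ with the identified marginals and conditional correlation $\rho(\cdot)$. Each is compatible with the data. This set is convex and weakly compact, and the CVaR is continuous on it, because fixed marginals give uniform integrability. The identified set is therefore an interval,

$$\{\mathrm{CVaR}_\alpha(\delta):P\in\mathcal P_\rho\}=[\psi_-,\psi_+].$$

Our goal is to find its endpoints. The benchmark is the variance bound of Kallus [2023], which is of the type found by Scarf [1958]. For the right tail it reads

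$$\psi_+\le\psi_K:=\min_b\Big\{b+\frac1{2\alpha}\mathbb E\Big[\tau(X)-b+\sqrt{(\tau(X)-b)^2+v(X)}\Big]\Big\}.\tag{3}$$

## 2 Main Results

Section 2.1 treats a single covariate value. Section 2.2 combines the strata.

### 2.1 The Folding Inequality

We drop $x$ from the notation. For $\theta\in[0,1]$, a *$\theta$-triple* is a random vector $(Y_0,Y_1,B)$ with $Y_a\sim F_a$ and $B\sim\mathrm{Bernoulli}(\theta)$. By (2), we want to maximize $\mathrm{Cov}(\delta,B)$ at a given variance of $\delta$. For every $L>0$,

$$2L\,\mathrm{Cov}(\delta,B)=\mathrm{Var}\,\delta+L^2\theta(1-\theta)-\mathrm{Var}(\delta-LB).\tag{4}$$

Discarding the last term leads to (3). That term measures how far $\delta$ is from a two-point distribution, and the marginals usually keep it away from zero. To quantify this, define

$$K(s,t):=\sum_{j\in\mathbb Z}\big(F_0(s+jL)-F_1(t+jL)\big)_+,$$

$$\Lambda(c):=\int_0^L\max\big\{K(s,s+c)-\theta,\;K(s,s+c+L)\big\}\,ds,$$

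$$V(L,\theta):=2\int_{\mathbb R}\big[\Lambda(c)-(\tau-L\theta-c)_+\big]\,dc.$$

All three depend on the outcomes only through their marginals.

**Theorem 1 (Folding inequality).** *For arbitrary $F_0,F_1$ with finite variance, every $L>0$ and every $\theta$-triple,*

$$\mathbb E(\delta-LB-c)_+\ge\Lambda(c)\quad\text{for all }c\in\mathbb R.\tag{5}$$

*Consequently, $\mathrm{Var}(\delta-LB)\ge V(L,\theta)\ge0$.*

*Proof.* Round the outcomes to lattices with offsets $s$ and $t$, and set

$$N_{s,t}:=\Big\lceil\frac{Y_1-t}{L}\Big\rceil-\Big\lceil\frac{Y_0-s}{L}\Big\rceil.$$

Then $(N_{s,s+c}-B)_+$ counts the points of $s+L\mathbb Z$ in $[Y_0,\,Y_1-LB-c)$. Integrating over the offset gives

$$(\delta-LB-c)_+=\int_0^L(N_{s,s+c}-B)_+\,ds.\tag{6}$$

Since $B\in\{0,1\}$ and $N_{s,t}-1=N_{s,t+L}$,

$$(N_{s,t}-B)_+\ge\max\{(N_{s,t})_+-B,\;(N_{s,t+L})_+\}.\tag{7}$$

Moreover,

$$\mathbb E(N_{s,t})_+=\sum_j\mathbb P(Y_0\le s+jL,\;Y_1>t+jL)\ge K(s,t),\tag{8}$$

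with equality for co-monotonic outcomes. Together, (6)–(8) prove (5).

The second entry of the maximum in $\Lambda$ is nonnegative. The first integrates to at least $\tau-L\theta-c$. Hence the integrand of $V$ is nonnegative. The variance claim now follows from the identity $\mathrm{Var}\,R=2\int[\mathbb E(R-c)_+-(\mathbb ER-c)_+]\,dc$. □

The proof bounds each pair of lattices separately. Nevertheless, one coupling can meet all these bounds at once. To describe it, wrap a density $f$ around a circle of circumference $L$ and put

$$H(y):=\int_0^y\sum_{j\in\mathbb Z}f(z+jL)\,dz,\qquad W_{L,\theta}:=H^{-1}(U+\theta)-H^{-1}(U).\tag{9}$$

Here $H^{-1}$ is the generalized inverse. Thus $W_{L,\theta}$ is the length of a random arc that carries probability $\theta$. Since $H(y+L)=H(y)+1$, we have $0\le W_{L,\theta}\le L$ and $\mathbb EW_{L,\theta}=L\theta$.

**Theorem 2.** *Suppose that one of the following holds:*

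*(a) $F_0$ has a log-concave density $f$, and $F_1$ is a translate of $F_0$;*

*(b) $Q_1-2Q_0$ or $Q_0-2Q_1$ is nondecreasing.*

*Then, for every $L>0$ and $\theta\in[0,1]$, a single $\theta$-triple attains equality in (5) for all $c$. In particular, the minimum of $\mathrm{Var}(\delta-LB)$ is $V(L,\theta)$. In case (a), this triple satisfies $\delta-LB=\tau-W_{L,\theta}$.*

*Proof.* See Appendix 5.2. □

**Remark 1.** Theorem 2 gives a least element in convex order for $Y_1-Y_0-LB$. In case (a), the optimal coupling rotates the wrapped outcome by $\theta$ on its quantile scale. Such rotations are known to solve transport problems on the circle [Delon et al., 2010]. The additional point here is that log-concavity lifts the rotation back to the line with winding numbers 0 and 1 only. The winding number is $B$.

### 2.2 Partial Identification

Let $V_x$ be the function $V$ for the marginals $F_{0,x},F_{1,x}$, and define

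$$g_x(\theta):=\inf_{L>0}\frac{v(x)+L^2\theta(1-\theta)-V_x(L,\theta)}{2L}.\tag{10}$$

In case (a) we have $V_x=\mathrm{Var}\,W_{L,\theta}$, so this simplifies to

$$g_x(\theta)=\inf_{L>0}\frac{v(x)+\mathbb E[W_{L,\theta}(L-W_{L,\theta})]}{2L}.\tag{11}$$

For the lower endpoint, suppose that both residuals $Y_a-\mathbb E[Y_a\mid X=x]$ have the same conditional density $f_x$, with variance $\sigma^2(x)$. For $d\in\mathbb R$, let $r\ge0$ be the smallest solution of

$$4\int_0^r z^2f_x(z+|d|/2)\,dz=\sigma^2(x)\,(1+\rho(x)),\tag{12}$$

with $r=\infty$ if there is none. Put

$$\ell_x(d):=2\int_r^\infty z\,f_x(z+|d|/2)\,dz.\tag{13}$$

We can now state the main result.

**Theorem 3.** *(i) For arbitrary marginals,*

$$\psi_+\le\sup_{\theta(\cdot)}\frac1\alpha\,\mathbb E\big[\theta(X)\tau(X)+g_X(\theta(X))\big],\tag{14}$$

*where the supremum is over measurable $\theta:\mathbb R^p\to[0,1]$ with $\mathbb E\theta(X)=\alpha$. Equality holds if almost every stratum satisfies (a) or (b).*

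*(ii) If the arms share a symmetric unimodal residual density $f_x$ in almost every stratum, then*

$$\psi_-=\min_b\Big\{b+\frac1\alpha\,\mathbb E\big[(\tau(X)-b)_++\ell_X(\tau(X)-b)\big]\Big\}.\tag{15}$$

*In particular, for shared symmetric log-concave residuals, (11), (14) and (15) give the exact identified set for every $\alpha$, every CATE and every correlation function.*

*Proof.* See Appendix 5.2. □

**Remark 2.** Both sources of variability appear in both endpoints. In (14), $\theta(x)$ is the share of stratum $x$ that belongs to the worst-affected group. Choices with $\theta\in\{0,1\}$ use only the CATE. The choice $\theta\equiv\alpha$ bounds $\mathbb E\,\mathrm{CVaR}_\alpha(\delta\mid X)$, the estimand of Nussli and Roth. In (15), deleting $\ell_X$ gives the CVaR of the CATE. Both formulas are nonincreasing in $\rho$, so a posited range $[\rho_1,\rho_2]$ yields the interval $[\psi_-(\rho_2),\psi_+(\rho_1)]$.

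We next compare (14) with the existing bounds.

**Corollary 1.** *(i) For arbitrary marginals, the right side of (14) is at most $\psi_K$. It is also at most the CVaR under conditional counter-monotonicity.*

*(ii) In a stratum of type (a), let $v>0$, $0<\theta<1$ and $L_0=\sqrt{v/(\theta(1-\theta))}$. Then $g(\theta)$ equals the variance-only value $\sqrt{v\theta(1-\theta)}$ if and only if*

$$\hat f(2\pi k/L_0)=0\quad\text{for every integer }k\text{ with }k\theta\notin\mathbb Z.$$

*(iii) If almost every stratum is of type (a), with $v(x)>0$ and $\hat f_x$ free of real zeros, then $\psi_+<\psi_K$.*

*Proof.* See Appendix 5.2. □

For uniform marginals, part (ii) recovers the criterion of Mao et al. [2019] for two-point sums. Part (iii) covers Gaussian, logistic and Laplace noise.

## 3 Application

We return to the linear Gaussian model behind (1). We keep its conditional marginals and its constant correlation $\rho$, and drop the Gaussian copula.

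**Equal variances.** If $\sigma_0=\sigma_1=\sigma$, Theorem 3 gives both endpoints. By Poisson summation, the function in (9) is

$$H(y)=\frac yL+\sum_{k\ge1}\frac{e^{-2\pi^2k^2\sigma^2/L^2}}{\pi k}\sin\frac{2\pi ky}{L}.\tag{16}$$

The effect of the second source is clearest when the first is absent.

**Corollary 2.** *Let the conditional marginals be Gaussian with common variance $\sigma^2$, and let the CATE be a constant $\tau$. For fixed $\alpha$, as $\eta:=1-\rho\downarrow0$,*

$$\psi_--\tau\sim\frac{\sigma\eta}{2\alpha\sqrt{2\log(1/\eta)}},$$

$$\psi_+-\tau=\sigma\sqrt{\frac{2\eta(1-\alpha)}{\alpha}}\;\Big[1-(1+o(1))\frac{\sin^2(\pi\alpha)}{\pi^2\alpha(1-\alpha)}\,e^{-2\pi^2\alpha(1-\alpha)/\eta}\Big].$$

*Proof.* See Appendix 5.3. □

Formula (1) gives an excess risk of order $\sqrt\eta$. It therefore exceeds the smallest compatible excess risk by an unbounded factor. On the other side, the factor in front of the bracket is $\psi_K-\tau$. At high correlation, knowing both marginals improves the variance bound only by an exponentially small amount.

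The copula also matters at moderate correlation. For $\rho=0$, equation (12) has no solution once $|d|\ge0.82\,\sigma$, so $\ell(d)=0$. Uncorrelated Gaussian outcomes with a mean benefit of $0.82\,\sigma$ are thus compatible with nobody being harmed. Under the Gaussian copula, about 28% are harmed.

**Unequal variances.** Suppose $\sigma_1>\sigma_0$; the other case is symmetric. If $\sigma_1\ge2\sigma_0$, then (14) is sharp by case (b). For every ratio above one, the combined bound of Nussli and Roth remains sharp on a whole interval of correlations.

**Proposition 1.** *In the linear Gaussian model with $\sigma_0\ne\sigma_1$, there is $\rho^*<1$ such that, for all $\rho\in[\rho^*,1]$, the endpoint $\psi_-$ equals the value of (1) at correlation one.*

*Proof.* See Appendix 5.3. □

**Uniform outcomes.** Let $Y_0,Y_1$ be uniform on $(0,1)$, with no covariates. For $0<L\le1$, put $n=\lfloor1/L\rfloor$, $m=(n+1)(1-nL)$ and $w=\min(m,1-m)$. Appendix 5.3 shows that the largest value of $\mathbb E|\delta|$ given $\mathbb E\delta^2=v$ is

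$$\min\Big\{\frac12,\ \inf_{0<L\le1}\Big[\frac vL+\frac L4-\frac{w^2(3-4w)}{12\,L\,n^2(n+1)^2}\Big]\Big\}.\tag{17}$$

This is one boundary of the joint range of Spearman's rho and Spearman's footrule. Kokol Bukovšek and Stopar [2024] found the other boundary, which (12) and (13) reproduce at $d=0$. They and Tschimpke et al. [2025] gave estimates for the boundary (17). We claim no priority for this special case.

## 4 Conclusion

We determined how CATE heterogeneity and residual variability combine at a given correlation, for shared symmetric log-concave noise. In that setting, the interval of Theorem 3 contains exactly the risks allowed by the data and the posited correlation. Changing the sign of $Y_0$ gives the exact range of the expected shortfall for a sum of two such risks, including two standard normals.

The upper bound is valid for all marginals, but we proved sharpness only under (a) or (b). Gaussian arms with a ratio of standard deviations strictly between one and two are not covered. For unequal variances, we found the lower endpoint only at high correlation. These cases and statistical inference for the endpoints remain open.

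## 5 Appendix

### 5.1 External Theorems

**Rearrangement** [Cambanis et al., 1976]. For fixed marginals, co-monotonicity maximizes the covariance and minimizes $\mathbb E(Y_1-Y_0-b)_+$ for every $b$. Counter-monotonicity does the opposite.

**Measurable selection** [Brown and Purves, 1973]. Consider a Borel set in a product of Polish spaces with nonempty compact sections, and a Borel objective that is continuous on each section. Then an optimizer can be chosen in each section in a Borel way. We use this to assemble optimal couplings across strata.

### 5.2 Omitted Proofs

**Proof of Theorem 2.** By scaling, take $L=1$. For $\theta\in\{0,1\}$, the co-monotonic coupling gives equality in (7) and (8). So let $0<\theta<1$.

*Case (a).* By translation, assume $F_1=F_0$ and $\tau=0$. Wherever the denominator is positive, define a law on $\mathbb Z$ by

$$p_s(j)=\frac{f(s+j)}{\sum_if(s+i)}.$$

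Let $J_s$ be its quantile at a uniform variable that is independent of $U$ and common to all $s$. For $s\le s'$ and $j\le j'$, log-concavity gives

$$f(s+j)f(s'+j')\le f(s'+j)f(s+j').$$

Thus $p_{s'}$ is below $p_s$ in likelihood ratio order, and $J_{s'}\le J_s$. Also, $J_{s+1}=J_s-1$.

Put $S_0=H^{-1}(U+\theta)$ and $S_1=H^{-1}(U)$, and define

$$Y_a=S_a+J_{S_a},\qquad B=J_{S_1}-J_{S_0}.$$

Each $S_a$ has the wrapped density modulo 1, so each $Y_a$ has density $f$. Since $S_1\le S_0\le S_1+1$, we have $B\in\{0,1\}$. By construction, $\delta-B=-W$, where $W=W_{1,\theta}$. Taking expectations gives $\mathbb EB=\theta$, so this is a $\theta$-triple.

Dropping the positive parts in $K$ gives $K(s,s+c)\ge H(s)-H(s+c)$. Hence

$$\Lambda(c)\ge\int_0^1\big(H(s)-H(s+c)-\theta\big)_+\,ds.$$

This is the area, over $0\le s<1$, of the region $\{(s,u):H(s+c)<u<H(s)-\theta\}$. The region is invariant under translation by $(1,1)$, so we may instead take its area over $0\le u<1$. For almost every $u$, its section is the interval from $H^{-1}(u+\theta)$ to $H^{-1}(u)-c$, which may be empty. Therefore

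$$\Lambda(c)\ge\mathbb E(-W-c)_+=\mathbb E(\delta-B-c)_+.$$

Theorem 1 gives the reverse inequality.

*Case (b), reduction.* Replacing $(Y_0,Y_1)$ by $(-Y_1,-Y_0)$ preserves $\delta$. It turns $K(s,t)$ into $K(-t,-s)$, apart from countably many values of $s$ and $t$, and so preserves $\Lambda$. We may thus assume that $Q_1-2Q_0$ is nondecreasing.

Approximate $Q_0$ and $Q_1-2Q_0$ in $L^2(0,1)$ by increasing homeomorphisms onto $\mathbb R$. By its definition, $\Lambda(c)$ changes by at most twice the sum of the $L^1$ changes in $F_0$ and $F_1$. The same estimate shows that $\Lambda$ is continuous in $c$. Equality in (5) therefore passes to weak limits of the optimal triples. So we may assume that $Q_0,Q_1$ are such homeomorphisms. The co-monotonic map $C=Q_1\circ F_0$ then satisfies $C(s')-C(s)\ge2(s'-s)$ for $s'\ge s$.

*Construction.* Let $q=Q_1(1-\theta)$ and $B=\mathbb 1\{Y_1>q\}$. Couple $Y_0$ co-monotonically with $Y_1-B$, so that $Y_1-B=S(Y_0)$ for an increasing homeomorphism $S$ with $C-1\le S\le C$. Put

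$$a=C^{-1}(q-1),\qquad a'=C^{-1}(q+1)\le a+1.$$

Then $S(a)=q-1$ and $S(a')=q$. If $Y_0\notin[a,a']$, then $Y_1=C(Y_0)$, with $B=0$ on the left and $B=1$ on the right.

Define $T=\min(S,q)$ on $[a,a+1]$, and extend it by $T(s+1)=T(s)+1$. This function is continuous and nondecreasing. On $[a,a']$ we have $Y_1=T(Y_0)+B$ and $0\le C-T\le1$. Hence our coupling agrees with the co-monotonic one outside the closed strip between $T$ and $T+1$.

The function $C-T$ increases by at least 1 under a unit shift. It is at most 0 on $[a'-1,a]$, where $T=q-1$. It is at least 1 on $[a',a+1]$, where $T=q$. Together with the bounds on $[a,a']$, this gives $C\le T$ left of $a$ and $C\ge T+1$ right of $a'$. Consequently,

$$B=0\ \Rightarrow\ Y_1\le T(Y_0),\qquad B=1\ \Rightarrow\ Y_1\ge T(Y_0)+1.\tag{18}$$

*Equality.* Suppose $t<T(s)$. By (18), $B=1$ implies $N_{s,t}\ge1$, so $(N_{s,t}-B)_+=(N_{s,t})_+-B$. Each quadrant $\{Y_0>s+j,\ Y_1\le t+j\}$ lies strictly below the strip, so it has its co-monotonic probability. Since the marginals are fixed, so does the opposite quadrant. Thus (8) is an equality, and

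$$\mathbb E(N_{s,t}-B)_+=K(s,t)-\theta.$$

Suppose $t>T(s)$. Then $B=0$ implies $N_{s,t}\le0$, so $(N_{s,t}-B)_+=(N_{s,t+1})_+$. Each quadrant $\{Y_0\le s+j,\ Y_1>t+1+j\}$ lies strictly above the strip. Hence

$$\mathbb E(N_{s,t}-B)_+=K(s,t+1).$$

These two cases cover almost every $(s,t)$. By (6), equality holds in (5) for almost every $c$, and by continuity for all $c$. □

**Proof of Theorem 3 (i).** Take $P\in\mathcal P_\rho$ and a variable $B$ attaining (2). With $\theta(x)=\mathbb P(B=1\mid X=x)$,

$$\alpha\,\mathrm{CVaR}_\alpha(\delta)=\mathbb E\big[\theta(X)\tau(X)+\mathrm{Cov}(\delta,B\mid X)\big].$$

By (4) and Theorem 1, the conditional covariance is at most $g_X(\theta(X))$. This proves (14).

For sharpness, fix a stratum of type (a) or (b) and a value $\theta$. The pairs $(\mathrm{Var}\,\delta,\mathrm{Cov}(\delta,B))$ of all $\theta$-triples form a compact convex set. Let $\gamma(v)$ be its upper boundary, which is concave and upper semicontinuous.

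Taking $Y_1,-Y_0,B$ co-monotonic maximizes both coordinates, so $\gamma$ is nondecreasing. It is therefore the infimum of its affine majorants with positive slope. Writing the slope as $1/(2L)$ gives

$$\gamma(v)=\inf_{L>0}\Big\{\frac v{2L}+\max_{\theta\text{-triples}}\Big[\mathrm{Cov}(\delta,B)-\frac{\mathrm{Var}\,\delta}{2L}\Big]\Big\}.$$

By (4) and Theorem 2, this equals $g(\theta)$.

Given $\theta(\cdot)$, select in each stratum a triple with variance $v(x)$ and covariance $g_x(\theta(x))$. The resulting law is in $\mathcal P_\rho$. By (2), its CVaR is at least the corresponding value in (14). □

The lower endpoint rests on a pointwise inequality.

**Lemma 1.** *Let $r>0$ and $G(z)=2z(r-z)$. Put $\chi(z)=G(z)$ for $z\ge0$ and $\chi(z)=-|G(-z)|$ for $z<0$. Then, for all real $z,z'$,*

$$2r|z+z'|-(z+z')^2\ge\chi(z)+\chi(z').$$

*Equality holds if $z=z'\notin(-r,0)$, and if $z=-z'\in[-r,r]$.*

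*Proof.* Call the left side $M$, and put $u=|z|$, $w=|z'|$. If $z,z'$ have the same sign, then $M-G(u)-G(w)=(u-w)^2$, which suffices.

Otherwise, let $z=u$ and $z'=-w$. It is enough to show $M\ge G(u)-G(w)$ or $M\ge G(u)+G(w)$. If $u\ge w$, then

$$M-G(u)+G(w)=(u-w)(u+3w)\ge0.$$

If $u<w$, then

$$M-G(u)+G(w)=(w-u)(4r-u-3w),\qquad M-G(u)-G(w)=(u+w)^2-4ru.$$

When the first expression is negative, $4ru\le u^2+3uw\le(u+w)^2$, so the second is nonnegative. The equality cases follow by substitution. □

**Proof of Theorem 3 (ii).** In (2), the minima over $b$ and over $P$ commute. It therefore suffices to fix $b$ and a stratum. With $D=\delta-b$ and $d=\tau-b$, we must show that the minimum of $\mathbb ED_+$ is $d_++\ell(d)$. Changing the signs of both residuals reduces this to $d\ge0$.

Let $\epsilon_0,\epsilon_1$ be the residuals. Write $D=Z_0+Z_1$, where $Z_0=d/2-\epsilon_0$ and $Z_1=d/2+\epsilon_1$. Both have density $f(z-d/2)$. For $r\in[0,\infty]$, define a coupling $\pi_r$ as follows:

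- For $0<z<r$, put mass $f(z+d/2)\,dz$ on each of $(z,-z)$ and $(-z,z)$.
- Put all remaining mass on the diagonal $Z_0=Z_1$.

The remaining mass is nonnegative because $f(z-d/2)\ge f(z+d/2)$ for $z>0$. None of it lies in $(-r,0)$. Under $\pi_r$,

$$\mathrm{Var}\,D=4\sigma^2-8\int_0^rz^2f(z+d/2)\,dz,\qquad \mathbb ED_+=d+2\int_r^\infty zf(z+d/2)\,dz.$$

If (12) has a solution $r$, then $\pi_r$ has the required variance $2\sigma^2(1-\rho)$. For $r>0$, it attains equality in Lemma 1 almost surely. The expectation of the right side of that lemma depends only on the marginals. So $\pi_r$ minimizes $\mathbb E|D|$, and hence $\mathbb ED_+$, among couplings with this variance. For $r=0$ we have $\rho=-1$, and the coupling is unique.

If (12) has no solution, then $\pi_\infty$ has at least the required variance. Mix it with the coupling $\epsilon_0=\epsilon_1$ to match that variance. The mixture has $D\ge0$, so $\mathbb ED_+=d$. This is minimal by Jensen's inequality. □

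**Proof of Corollary 1.** (i) Since $V\ge0$, we have $g(\theta)\le\sqrt{v\theta(1-\theta)}$. By Cauchy–Schwarz,

$$\theta d+g(\theta)\le\theta d+\sqrt{v\theta(1-\theta)}\le\tfrac12\big(d+\sqrt{d^2+v}\big).\tag{19}$$

Taking $d=\tau(X)-b$ and averaging gives the comparison with $\psi_K$.

Let $\kappa$ be the covariance of $\delta$ and $B$ when $Y_1,-Y_0,B$ are co-monotonic. For the second comparison it suffices to show $g(\theta)\le\kappa$, and we may assume $0<\theta<1$. For nonnegative $a_j$ we have $(\sum_j a_j-\theta)_+\ge\sum_j(a_j-\theta)_+$. Hence

$$\Lambda(c)\ge\int(F_0(y)-F_1(y+c)-\theta)_+\,dy=\int_0^{1-\theta}(Q_1(u)-Q_0(u+\theta)-c)_+\,du.$$

The last integral is at least $(1-\theta)(\tau-c)-\kappa$. For large $L$, the integrand of $V$ thus dominates a triangle with height $L\theta(1-\theta)-\kappa$ and slopes $\theta$ and $-(1-\theta)$. Its area gives $V\ge L^2\theta(1-\theta)-2L\kappa$. Letting $L\to\infty$ in (10) yields $g(\theta)\le\kappa$.

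(ii) At $L=L_0$, the objective in (10) is $\sqrt{v\theta(1-\theta)}-V(L_0,\theta)/(2L_0)$. Equality therefore requires $V(L_0,\theta)=0$. Conversely, if $V(L_0,\theta)=0$, Theorem 2 gives a triple with $\delta-L_0B$ constant. It has variance $v$ and covariance $\sqrt{v\theta(1-\theta)}$, so equality holds.

By (9), $V(L_0,\theta)=0$ means that $H(y+L_0\theta)=H(y)+\theta$ for all $y$. Equivalently, the wrapped density is invariant under rotation by $L_0\theta$. Comparing Fourier coefficients gives the stated condition.

(iii) Take a law and a group attaining $\psi_+$, and a value $b$ attaining (3). By (ii), the first inequality in (19) is strict when $0<\theta<1$. The second is strict when $\theta\in\{0,1\}$. Averaging gives the claim. □

### 5.3 Details for the Application

**Proof of Corollary 2.** Take $\sigma=1$.

*Lower endpoint.* At $d=0$, equation (12) reads $4\int_r^\infty z^2\varphi(z)\,dz=\eta$. Gaussian tail estimates give $r\sim\sqrt{2\log(1/\eta)}$ and $\ell(0)\sim\eta/(2r)$.

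The objective in (15), minus $\tau$, is $-d+(d_++\ell(d))/\alpha$. This is at least $c_\alpha|d|+\ell(d)/\alpha$ for some $c_\alpha>0$. Comparison with $d=0$ shows that every minimizer has $|d|=o(\eta)$. For such $d$, equation (12) becomes

$$4\int_r^\infty z^2\varphi(z+|d|/2)\,dz=\eta-O(|d|)\sim\eta.$$

Hence $\ell(d)\sim\ell(0)$, which proves the first claim.

*Upper endpoint.* Let $q=e^{-2\pi^2/L^2}$. As $L\to0$, (16) gives

$$H^{-1}(u)=L\Big(u-\frac q\pi\sin2\pi u+O(q^2)\Big)$$

uniformly in $u$. Therefore $V(L,\alpha)\sim2L^2q^2\sin^2(\pi\alpha)/\pi^2$.

Put $\beta=\alpha(1-\alpha)$ and $L_0=\sqrt{2\eta/\beta}$. The objective in (10) equals

$$\beta L_0+\frac{\beta(L-L_0)^2-V(L,\alpha)}{2L}.$$

By (4) and Theorem 2, $(\beta L^2-V)/(2L)$ is the maximum of $\mathrm{Cov}(\delta,B)-\mathrm{Var}\,\delta/(2L)$. It is thus nondecreasing in $L$. For $L\ge3L_0$, the objective is consequently at least $(3/2-o(1))\beta L_0$.

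For $L\le3L_0$, a value below $\beta L_0$ requires $\beta(L-L_0)^2\le V(L,\alpha)$. This forces $|L-L_0|=O(e^{-c/\eta})$ for some $c>0$, and on that range $V(L,\alpha)/L\sim V(L_0,\alpha)/L_0$. Hence

$$g(\alpha)=\beta L_0-(1+o(1))\frac{V(L_0,\alpha)}{2L_0}.$$

With a constant CATE and constant variances, all strata have the same residual problem. Mixing over $X$ preserves the residual marginals and their correlation, so covariates do not enlarge the identified set. Thus $\psi_+=\tau+g(\alpha)/\alpha$, and substitution gives the second claim. □

**Proof of Proposition 1.** Assume $\sigma_1>\sigma_0$, and write $\delta=\tau(X)+\sigma_1G_1-\sigma_0G_0$ with conditionally standard normal $G_0,G_1$. The coupling $G_0=G_1$ has the least CVaR of all couplings, namely (1) at $\rho=1$. Let $b$ be its minimizer in (2).

In strata with $\tau(x)\ge b$, reverse the coupling of $G_0,G_1$ on the block $[1,\sigma_1/\sigma_0]$. There, $\delta\ge b$ both before and after the reversal. In the other strata, reverse it on $[-\sigma_1/\sigma_0,-1]$, where $\delta\le b$ before and after.

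The marginals and $\mathbb E(\delta-b)_+$ are unchanged, so the CVaR is still minimal. By symmetry, the correlation falls to the same value $\rho^*<1$ in every stratum. Mixing the two couplings reaches every $\rho\in[\rho^*,1]$ and again preserves $\mathbb E(\delta-b)_+$. □

**Derivation of (17).** For $\theta=1/2$ we have $2\,\mathrm{Cov}(\delta,B)\le\mathbb E|\delta|$, with equality for a suitable $B$ when $\delta$ is symmetric. Mixing a coupling with its transpose makes $\delta$ symmetric and preserves $\mathbb E|\delta|$ and $\mathbb E\delta^2$. The maximum is therefore $2g(1/2)$.

For $L\le1$, the function $H^{-1}$ has slope $1/(n+1)$ on an arc of mass $m$ and slope $1/n$ elsewhere. So $W_{L,1/2}$ is affine, with slope $\pm1/(n(n+1))$, in the overlap of a random half circle with an arc of mass $w$. This overlap equals $0$ or $w$ with probability $1/2-w$ each, and is otherwise uniform on $(0,w)$. Its variance is $w^2(3-4w)/12$, which gives the bracket in (17).

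For $L\ge1$, we have $W(L-W)=L/2-1/4$. The objective for $2g(1/2)$ is then monotone in $L$ and tends to $1/2$. □

## References

C. Bernard, L. Rüschendorf, and S. Vanduffel. Value-at-Risk bounds with variance constraints. *Journal of Risk and Insurance*, 84, 2017.

L. D. Brown and R. Purves. Measurable selections of extrema. *Annals of Statistics*, 1, 1973.

S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

J. Delon, J. Salomon, and A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM Journal on Applied Mathematics*, 70, 2010.

P. Embrechts, A. McNeil, and D. Straumann. Correlation and dependence in risk management: Properties and pitfalls. In *Risk Management: Value at Risk and Beyond*. Cambridge University Press, 2002.

Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

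W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

R. Kaas, R. J. A. Laeven, and R. B. Nelsen. Worst VaR scenarios with given marginals and measures of association. *Insurance: Mathematics and Economics*, 44, 2009.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023.

D. Kokol Bukovšek and N. Stopar. On the exact region determined by Spearman's rho and Spearman's footrule. *Journal of Computational and Applied Mathematics*, 437, 2024.

T. Mao, B. Wang, and R. Wang. Sums of standard uniform random variables. *Journal of Applied Probability*, 56, 2019.

E. Nussli and V. Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

M. Nutz and R. Wang. The directional optimal transport. *Annals of Applied Probability*, 32, 2022. The coupling $\pi_\infty$ in Appendix 5.2 is their directional coupling for our marginals.

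R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

M. Tschimpke, M. Schreyer, and W. Trutschnig. Revisiting the region determined by Spearman's ρ and Spearman's footrule φ. *Journal of Computational and Applied Mathematics*, 2025.
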